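# AXIAL MULTI-INDEX TRANSPORTATION POLYTOPES HAVE NEARLY LINEAR DIAMETER

Claude

*Autonomous unpublished manuscript*

The feasible solutions of an axial transportation problem with $k\ge2$ indices, the $i$th taking $m(i)+1\ge2$ values, form a polytope defined by $n+1$ independent equations, where $n=\sum_i m(i)$. We prove that, when no cell is forbidden, the graph of this polytope has diameter $O(n\log^4 n)$ for all real demands, with a constant that does not depend on $k$. In every format, some demands give diameter at least $n-1$. We also treat forbidden cells when the permissible cells form a sublattice. Every vertex is then joined to the greedy solution by a path of fewer than $2n^2$ edges along which a prescribed submodular cost never increases. If, in addition, the demands are integers with total $D$ for each index, the diameter is $O(n\log^2 n\,\log^2(nD))$.

*Key words.* Multi-index transportation problems, diameter of polytopes, greedy algorithms, lattices, submodular functions, uncrossing.

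**1. Introduction.** Greedy algorithms solve transportation problems with Monge costs (Hoffman 1963; Bein et al. 1995) and linear programs over submodular polyhedra (Edmonds 1970; Lovász 1983). Queyranne, Spieksma and Tardella (1998) placed both results in one model, a multi-index transportation problem whose permissible cells form a sublattice. A single vertex, the greedy solution, is optimal for all submodular costs in this model. Their proof repeatedly replaces two cells by their meet and their join. Such a move usually leaves the edges of the feasible polytope, so the proof does not say how far the greedy solution is from the other vertices.

This distance controls the diameter of the polytope. With $n+1$ equations, the Hirsch bound would be at most $n+1$. For $k=2$, Brightwell, van den Heuvel and Stougie (2006) proved a linear bound, and Borgwardt, De Loera and Finhold (2018) proved the Hirsch bound. For $k=3$ and no forbidden cells, De Loera, Kim, Onn and Santos (2009) obtained $O(n^2)$, using paths that end at the greedy solution. De Loera and Kim (2014) ask whether a linear bound holds in that case. With arbitrary forbidden cells, every rational polytope occurs already for $k=3$ (De Loera and Onn 2006), and a polynomial bound would prove the polynomial Hirsch conjecture (Kim and Santos 2010).

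We know of no published polynomial bound for unbounded $k$. There may then be $2^n$ variables, and the constraint matrix may contain every $0$–$1$ matrix of order $n$. Bounds in terms of subdeterminants (Bonifas et al. 2014) are therefore not polynomial in $n$. The theorem of Kalai and Kleitman (1992), applied to the smallest face containing two given vertices, gives $n^{O(\log n)}$.

In this paper we determine the largest diameter of an axial transportation polytope without forbidden cells, in every format, up to a factor $O(\log^4 n)$. It lies between $n-1$ and $O(n\log^4 n)$. For the sublattice model we obtain two further bounds. The first is $O(n\sum_i\log(m(i)+1))$; it holds for all real demands, and its paths to the greedy solution are monotone for a given submodular cost. The second is $O(n\log^2n\,\log^2(nD))$ and holds for integer demands of total $D$. We do not prove a linear bound, and the paths behind the two bounds that are nearly linear for all $k$ need not be monotone for a given cost.

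Our starting point is that an exchange of two cells for two others takes place in a face with at most six edges. A few steps along these edges gain at least as much as the exchange, although they may change all the other variables. De Loera et al. (2009) also build their paths by pivoting chosen cells into the support. The counting argument of §3 resembles the uncrossing games of Hurkens et al. (1988), Karzanov (1996) and Hirai (2016). The main additional tool is a logarithmic submodular potential, which lets one exchange make progress on many indices at once. Its use in a recursive splitting is analogous to that of halvers in the sorting network of Ajtai, Komlós and Szemerédi (1983). None of these results is needed in our proofs.

Section 2 defines the polytopes and proves the exchange lemma. Monotone paths are constructed in §3. In §4 we introduce the potential and use it to split the support of a vertex at a cell of the greedy solution. The nearly linear upper bounds and the lower bound are proved in §5.

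**2. Lattices, transportation polytopes, and exchanges.** Let $k\ge2$, let $A_i=\{0,1,\dots,m(i)\}$ with $m(i)\ge1$, and let $A=A_1\times\dots\times A_k$. The elements of $A$ are *cells*. Let $B$ be a *sublattice* of $A$, that is, a subset closed under componentwise minimum and maximum. Given demands $d_{ij}\ge0$ with $\sum_{j\in A_i}d_{ij}=D>0$ for every $i$, define

$$T(B,d)=\Big\{x\in\mathbb R^B_+:\ \sum_{a\in B:\ a(i)=j}x_a=d_{ij}\ \text{ for all } i \text{ and all } j\in A_i\Big\}.$$

We always assume that this polytope is nonempty, and we put $n=\sum_i m(i)$. Distances are measured in the graph of the polytope, and a *step* is a move along one edge.

*Special cases.* The case $B=A$ is the axial transportation polytope. If all $m(i)=1$ and $D=1$, it consists of the joint distributions of $k$ Bernoulli variables with given means. The program (P) of Queyranne et al. (1998) has no variable $x_0$ and no constraints with $j=0$. Its feasible region is affinely isomorphic to $T(B,d)$ once we take $D$ larger than the sum of all its demands and define the $d_{i0}$ accordingly.

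*Cells as sets.* Let $E_i=\{(i,1),\dots,(i,m(i))\}$ and $E=\bigcup_iE_i$, so that $|E|=n$. Identify the cell $a$ with the set $\{(i,j)\in E:j\le a(i)\}$. Meet and join become intersection and union. With $u_{(i,j)}=\sum_{l\ge j}d_{il}$, the polytope becomes

$$T=\Big\{x\in\mathbb R^B_+:\ \sum_{a\in B}x_a=D,\quad \sum_{a\ni e}x_a=u_e\ \text{ for all } e\in E\Big\}.\tag{1}$$

An *instance* is any nonempty polytope (1) in which $B$ is closed under union and intersection. Such a family is a sublattice of $\{0,1\}^E$, so this is no more general than before. An instance is *full* if $E$ is partitioned into chains $E_i$ and $B$ consists of all sets that meet each chain in an initial segment.

We call $x_a$ the *mass* of $a$ and write $S(x)$ for the support of $x$. A point $x\in T$ is a vertex exactly when the incidence vectors $\chi_a$, $a\in S(x)$, are affinely independent. Hence a vertex has at most $n+1$ support cells. For $F\subseteq B$, let $T[F]$ be the face of points with support in $F$. A function $c$ on $B$ defines the linear form $c\cdot x=\sum_a c(a)x_a$. It is *submodular* if $c(a\cup b)+c(a\cap b)\le c(a)+c(b)$ for all $a,b\in B$.

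*The greedy solution.* At most one point of $T$ is supported on a chain. To see this, lay out its cells on $[0,D)$ in decreasing order, each with length equal to its mass. The cell at position $t$ must be $\{e:u_e>t\}$. This point $x^*$ is the greedy solution of Queyranne et al. (1998). Its existence also follows from the proof of Theorem 3.1 below.

An *exchange* replaces two cells $a,b$ by cells $a',b'\in B$ such that $\chi_a+\chi_b=\chi_{a'}+\chi_{b'}$ and $\{a',b'\}\ne\{a,b\}$. The four cells are then distinct. The *direction* $r\in\mathbb R^B$ of the exchange equals $1$ on $a',b'$, equals $-1$ on $a,b$, and vanishes elsewhere. A *swap* is the exchange of incomparable cells $a,b$ for $a\cup b$ and $a\cap b$.

LEMMA 2.1. *Let $x$ be a vertex, and let $r$ be the direction of an exchange of $a,b\in S(x)$ for $a',b'$. Let $F=T[S(x)\cup\{a',b'\}]$, and let $c$ be any function on $B$.*

(i) *If $c\cdot r\le0$, then some vertex $y$ of $F$ with $y_ay_b=0$ is reached from $x$ in at most two steps, neither of which increases the linear form $c$.*

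(ii) *Some vertex $y$ of $F$ within three steps of $x$ satisfies $c\cdot y\le c\cdot x+\min\{x_a,x_b\}\,c\cdot r$.*

PROOF. Put $\varepsilon=\min\{x_a,x_b\}$. The solutions of the homogeneous equations of (1) supported on $S(x)\cup\{a',b'\}$ form a space that contains $r$. Its dimension is at most two, because $S(x)$ is independent. If the dimension is one, then $F$ is the edge from $x$ to $x+\varepsilon r$, and both claims hold.

Suppose that the dimension is two. Then $a',b'\notin S(x)$, and $r=r'+r''$, where $r'$ and $r''$ are the directions of the edges $T[S(x)\cup\{a'\}]$ and $T[S(x)\cup\{b'\}]$ at $x$.

(i) By symmetry, assume $c\cdot r'\le0$. Let $z$ be the other end of the first edge. If $z_az_b=0$, take $y=z$. Otherwise $a,b,a'\in S(z)$, so $T[S(z)\cup\{b'\}]$ is an edge with direction $r$. At its other end, $a$ or $b$ has mass zero.

(ii) Every edge of the polygon $F$ is cut out by an equation $y_g=0$ for some cell $g$. If $g\notin\{a,b,a',b'\}$, then $y_g$ is constant in the direction $r$, so this edge is parallel to $r$. A polygon has at most two edges parallel to a given direction. Thus $F$ has at most six edges, and its diameter is at most three. Since $x+\varepsilon r\in F$, a vertex of $F$ minimizing $c$ has the required property. □

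To *perform* an exchange will mean to move to a vertex $y$ given by this lemma. Apart from $a'$ and $b'$, no cell enters the support. We use part (i) unless stated otherwise, with $c=0$ if no function is named.

For $e,f\in E$, write $f\to e$ if every support cell containing $f$ also contains $e$. Performing a swap preserves every such relation. The pair $e,f$ is *crossed* if neither $e\to f$ nor $f\to e$. The *trace* of a cell $a$ on $X\subseteq E$ is $a\cap X$. The traces of the support cells on $X$ are nested exactly when no pair in $X$ is crossed, so swaps preserve this property too.

**3. Monotone paths to the greedy solution.**

THEOREM 3.1. *Let $B$ be a sublattice of $A$, let $w$ be submodular on $B$, and put $L=\sum_{i=2}^k\lceil\log_2(m(i)+1)\rceil$. Every vertex of $T(B,d)$ is joined to $x^*$ by a path of at most $2(n+1)L<2n^2$ edges along which the cost $w$ never increases. In particular, the diameter is at most $4(n+1)L$.*

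PROOF. We perform only swaps, with $c=w$. Submodularity gives $w\cdot r\le0$ for each of them.

Suppose that the traces on $X=E_1\cup\dots\cup E_{i-1}$ are nested, which is automatic for $i=2$. We make the traces on $X\cup E_i$ nested in $\lceil\log_2(m(i)+1)\rceil$ rounds.

Before each round, some elements of $E_i$ have been *treated*, and none of these is crossed with an element of $X$. A treated element $(i,j)$ separates the values $j-1$ and $j$, so the treated elements cut $A_i$ into intervals. The round treats, in each interval with at least two values, an element $e$ that bisects it as evenly as possible.

The *block* of an interval consists of the support cells whose $i$th coordinate lies in it. Suppose that $e$ is crossed with $f\in X$, so that $e\in a\setminus b$ and $f\in b\setminus a$ for some support cells $a,b$. Both cells belong to the block. Otherwise they would also show that $f$ is crossed with a treated element bounding the interval.

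Call a pair $(a,b)$ in the block an *inversion* if $e\in a\setminus b$ and $a\cap X\subsetneq b\cap X$. While an inversion exists, choose $a$ with the smallest trace among the block cells containing $e$. Choose $b$ with the largest trace among the block cells not containing $e$. Then $(a,b)$ is an inversion, and we swap these two cells.

Both new cells have their $i$th coordinate in the same interval. The cell $a\cup b$ contains $e$ and has trace $b\cap X$. The cell $a\cap b$ avoids $e$ and has trace $a\cap X$. By the choice of $a$ and $b$, neither belongs to an inversion. Since $a$ or $b$ leaves the support, the number of cells that belong to inversions decreases.

The blocks are disjoint, and work on one block adds no cell to another. A round therefore takes at most $n+1$ swaps, or $2(n+1)$ steps. After all $L$ rounds the support is a chain, so the vertex is $x^*$. Finally, $L\le\sum_{i\ge2}m(i)\le n-1$. □

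For fixed $k$, this bound is $O(n\log n)$. For large $k$ it can be quadratic, because each swap is credited with progress on only one index.

**4. A submodular potential.** In this section the instance is arbitrary, $n\ge2$, and all exchanges are swaps. Constants in $O(\cdot)$ are absolute.

The *spread* of a nonempty set $X\subseteq E$ is $\max_{e\in X}u_e-\min_{e\in X}u_e$. A cell is *mixed* on $X$ if its trace is neither $\emptyset$ nor $X$. Let $\mu_X(x)$ be the total mass of the mixed cells. At $x^*$ this mass equals the spread. We shall show that it can be brought close to the spread quickly, however large $X$ is. Define

$$\varphi_X(a)=\ln(1+|X\cap a|)+\ln(1+|X\setminus a|)-\ln(1+|X|).$$

The first two terms are concave functions of $|X\cap a|$, so both are submodular. The function $\varphi_X$ vanishes on cells that are not mixed, and

$$\ln(4/3)\le\varphi_X(a)\le\ln n\qquad\text{for every mixed cell } a.\tag{2}$$

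Put $\sigma_X(a,b)=\varphi_X(a)+\varphi_X(b)-\varphi_X(a\cup b)-\varphi_X(a\cap b)\ge0$.

LEMMA 4.1. *Let $X$ have spread at most $\Delta$, where $\Delta>0$. Let $x$ be a vertex with $\mu=\mu_X(x)\ge3\Delta$. Then some $a,b\in S(x)$ satisfy*

$$\min\{x_a,x_b\}\,\sigma_X(a,b)\ \ge\ \frac{\mu}{1440(n+1)}.$$

PROOF. For $e\in X$, the mass of the mixed cells containing $e$ is $u_e$ minus the mass of the cells containing all of $X$. These numbers lie in an interval of length at most $\mu/3$. Hence they are all at most $2\mu/3$ or all at least $\mu/3$. Complementing every trace within $X$ interchanges the two cases and leaves $\sigma_X$ unchanged. We may therefore assume the first case.

Order the mixed cells by the size of their traces. Split their mass vector as $\lambda+\rho$, where $\lambda$ consists of the first $\mu/6$ units and $\rho$ of the remaining $5\mu/6$. One cell may contribute to both.

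Let $\lambda_a>0$ and $\rho_b>0$. Put $\alpha=|a\cap X|$, $\beta=|b\cap X|$ and $\kappa=|a\cap b\cap X|$, so that $1\le\alpha\le\beta$. We have

$$(1+\kappa)(1+\alpha+\beta-\kappa)=(1+\alpha)(1+\beta)-(\alpha-\kappa)(\beta-\kappa).$$

Keeping only the contribution of the first term of $\varphi_X$, we obtain

$$\sigma_X(a,b)\ \ge\ -\ln\Big(1-\frac{(\alpha-\kappa)(\beta-\kappa)}{(1+\alpha)(1+\beta)}\Big)\ \ge\ \Big(\frac{\alpha-\kappa}{1+\alpha}\Big)^2\ \ge\ \Big(\frac{\alpha-\kappa}{2\alpha}\Big)^2 .$$

The middle inequality uses $-\ln(1-z)\ge z$ and the fact that $(t-\kappa)/(1+t)$ increases with $t$.

Fix $a$, and draw $b$ with probability proportional to $\rho_b$. Each $e\in X$ belongs to $b$ with probability at most $(2/3)/(5/6)=4/5$. The mean of $\alpha-\kappa$ is thus at least $\alpha/5$. By convexity of the square, the mean of $\sigma_X(a,b)$ is at least $1/100$. Summing over ordered pairs of mixed support cells gives

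$$\sum_{a,b}x_ax_b\,\sigma_X(a,b)\ \ge\ \sum_{a,b}\lambda_a\rho_b\,\sigma_X(a,b)\ \ge\ \frac{\mu^2}{720}.$$

Let $G$ be the largest value of $\min\{x_a,x_b\}\sigma_X(a,b)$ among these pairs. Since $x_ax_b\le\min\{x_a,x_b\}(x_a+x_b)$, the left side is at most $2(n+1)\mu G$. The claim follows. □

LEMMA 4.2. *Let $X$ and $Y$ have spread at most $\Delta$, where $0<\Delta\le D$. From any vertex, $O(n\log n\,\log(nD/\Delta))$ swaps lead to a vertex with $\mu_X<3\Delta$ and $\mu_Y<3\Delta$.*

PROOF. Let $c=\varphi_X+\varphi_Y$. Suppose that $\mu=\max\{\mu_X,\mu_Y\}\ge3\Delta$. By (2),

$$3\Delta\ln(4/3)\ \le\ c\cdot x\ \le\ 2\mu\ln n\ \le\ 2D\ln n.$$

Apply Lemma 4.1 to a set attaining the maximum. The resulting cells are incomparable, since their gain is positive. Swap them using Lemma 2.1(ii). Both summands of $c$ are submodular, so $c\cdot x$ decreases by at least

$$\frac{\mu}{1440(n+1)}\ \ge\ \frac{c\cdot x}{2880(n+1)\ln n}.$$

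The two displays bound the number of repetitions as stated. □

LEMMA 4.3. *Under the assumptions of Lemma 4.2, suppose also that $u_e-u_f\ge6\Delta$ for all $e\in X$ and $f\in Y$. Then $O(n\log n\,\log(nD/\Delta))$ swaps lead to a vertex at which $f\to e$ for all $e\in X$ and $f\in Y$.*

PROOF. First apply Lemma 4.2. Using brackets for indicators, define

$$h(a)=[a\not\supseteq X]+[a\cap Y\ne\emptyset]-1.$$

For any $e\in X$ and $f\in Y$,

$$h\cdot x\le(D-u_e+\mu_X)+(u_f+\mu_Y)-D<0.$$

It suffices to remove all support cells with $h=1$. While such a cell $a$ exists, the inequality $h\cdot x<0$ provides a support cell $b$ with $h(b)=-1$. Thus $b\supseteq X$ and $b\cap Y=\emptyset$. The cells $a,b$ are incomparable, and $h(a\cup b)=h(a\cap b)=0$, so their swap has $h\cdot r=0$.

Perform it with $c=h$. This preserves $h\cdot x<0$ and decreases the number of support cells with $h\ne0$. At most $n+1$ such swaps are needed. □

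PROPOSITION 4.4. *Let $\emptyset\ne p\subsetneq E$. Suppose that $u_e-u_f\ge\theta>0$ for all $e\in p$ and $f\notin p$. Then $p\in B$, and from any vertex $O(n\log n\,\log^2(nD/\theta))$ swaps lead to a vertex whose support cells are all comparable with $p$.*

PROOF. The set $p$ has mass at least $\theta$ in $x^*$, so $p\in B$.

Let $\tau$ be the midpoint of $\min_{e\in p}u_e$ and $\max_{f\notin p}u_f$. Consider the scales $s=\theta/2,\theta,2\theta,\dots$ that do not exceed $D$. At scale $s$, divide each of $[\tau,\tau+2s]$ and $[\tau-2s,\tau]$ into twelve closed intervals of length $s/6$. Take each interval $I$ of the first kind and each interval $J$ of the second kind at distance at least $s$ from $I$. Apply Lemma 4.3 with

$$X=\{e:u_e\in I\},\qquad Y=\{f:u_f\in J\},\qquad \Delta=s/6,$$

provided that both sets are nonempty. There are $O(\log(2D/\theta))$ applications in all, and each has $\Delta\ge\theta/12$.

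Now let $e\in p$ and $f\notin p$. Some scale satisfies $s\le\max\{u_e-\tau,\tau-u_f\}<2s$. At that scale, $u_e$ and $u_f$ lie in one of the pairs $I,J$ considered. So $f\to e$ is established, and later swaps preserve it. At the end, every support cell that is not contained in $p$ contains $p$. □

**5. Nearly linear diameter.** Once the support is comparable with a cell, the parts below and above that cell can be handled separately.

LEMMA 5.1. *Let $\emptyset=p_0\subsetneq p_1\subsetneq\dots\subsetneq p_t=E$, with $p_1,\dots,p_{t-1}\in B$. Let $x$ be a vertex whose support cells are comparable with every $p_j$. Then $x^*$ can be reached by at most $t-1$ single steps together with, for each layer $X_j=p_j\setminus p_{j-1}$, one path to the greedy solution of an instance on $X_j$.*

*That instance has total at most $D$, has the same differences $u_e-u_f$ for $e,f\in X_j$, and is full if the original instance is full. No path is needed for a layer on which the traces of $S(x)$ are already nested.*

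PROOF. We treat $j=1,\dots,t$ in order. Before stage $j$, the support cells contained in $p_{j-1}$ form a chain.

If $j<t$ and $S(x)\cup\{p_j\}$ is affinely dependent, then $T[S(x)\cup\{p_j\}]$ is an edge. Move to its other end, where $p_j$ has positive mass. For $j<t$ we may thus assume that $S(x)\cup\{p_j\}$ is affinely independent.

Let $S^-$ consist of the support cells strictly below $p_{j-1}$, and $S^+$ of those strictly above $p_j$. Put $B_j=\{a\in B:p_{j-1}\subseteq a\subseteq p_j\}$, and consider the face $F=T[S^-\cup B_j\cup S^+]$.

The vectors $\chi_{a\setminus p_j}$, $a\in S^+$, are linearly independent. Hence the equations for $e\notin p_j$ fix the masses on $S^+$ throughout $F$. The vectors $\chi_{p_{j-1}\setminus a}$, $a\in S^-$, are also linearly independent, because $S^-$ is a chain. Hence the equations $\sum_{a\not\ni e}y_a=D-u_e$ for $e\in p_{j-1}$ fix the masses on $S^-$.

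Write $x(S^\pm)$ for the total masses of these two families. Taking traces identifies $F$ with the instance on $X_j$ that has total $D-x(S^-)-x(S^+)$ and right-hand sides $u_e-x(S^+)$. If its total is zero, there is nothing to do. Otherwise move to its greedy solution. The edges used are edges of $T$, since $F$ is a face. An interval in a product of chains is again a product of chains, so fullness is inherited.

Every cell introduced at this stage is comparable with all the $p_l$ and is not mixed on any other layer. After stage $t$, the support is a chain. □

THEOREM 5.2. *Let $B$ be a sublattice of $A$, and let the demands be integers with total $D$ for each index. Then $T(B,d)$ has diameter $O(n\log^2n\,\log^2(nD))$.*

PROOF. We bound the distance to $x^*$ in every instance that has total at most $D$ and integer differences $u_e-u_f$.

Suppose first that all $u_e$ are equal. Then $S(x^*)\subseteq\{\emptyset,E\}$, so the face $T[S(x)\cup S(x^*)]$ has dimension at most two for every vertex $x$. If it is a polygon, each edge either contains $x^*$ or is cut out by $y_\emptyset=0$ or $y_E=0$. There are at most four edges, so the distance from $x$ to $x^*$ is at most two.

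In general, order $E$ by nonincreasing $u_e$, and let $v$ be the value in position $\lceil n/2\rceil$. Put $p=\{e:u_e>v\}$ and $q=\{e:u_e\ge v\}$. Apply Proposition 4.4 with $\theta=1$ to each of $p,q$ that differs from $\emptyset$ and $E$. Then apply Lemma 5.1, omitting empty layers.

The middle layer needs at most two steps, and each outer layer has at most $n/2$ elements. The recursion has $O(\log n)$ levels. The ground sets at any one level are disjoint, so each level takes $O(n\log n\,\log^2(nD))$ steps. □

The dependence on $D$ comes from values $u_e$ that are close together but unequal. In a full instance, a set of such values can be handled directly. This is the only place where we use exchanges other than swaps.

LEMMA 5.3. *In a full instance with $n\ge2$, let $X$ have spread at most $D/(12n)$. From any vertex, $O(n\log^2n)$ steps lead to a vertex whose traces on $X$ are nested.*

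PROOF. Apply Lemma 4.2 with $Y=X$ and $\Delta=D/(12n)$, to obtain $\mu_X<D/(4n)$. Either the cells with trace $\emptyset$ or those with trace $X$ now have mass greater than $3D/8$. Complementing all cells and reversing all chains interchanges these cases, so assume the first.

Let $\ell(a)$ be the number of chains $E_i$ that meet $a\cap X$. Define $h(a)=0$ if $a\supseteq X$, and $h(a)=\ell(a)-1$ otherwise. Then

$$h\cdot x<(n-1)\frac{D}{4n}-\frac{3D}{8}<0,$$

and $h$ is negative only on cells with empty trace.

For $0\le t\le\lceil\log_2k\rceil$, divide the chains into consecutive *groups of level $t$*, each containing $2^t$ chains, except that the last may be smaller. Each group of level $t\ge1$ is the union of at most two groups of level $t-1$, its *halves*.

*Splitting.* We go down through the levels. At level $t$, every mixed support cell has its trace inside one group. This holds trivially at the top level.

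While the trace of some mixed support cell $a$ meets both halves $I,J$ of its group, choose a support cell $b$ with empty trace. One exists because $h\cdot x<0$. Let $a'$ agree with $a$ on the chains of $I$ and with $b$ elsewhere. Let $b'$ agree with $b$ on the chains of $I$ and with $a$ elsewhere. Both are cells, since the instance is full.

The new cells are mixed, with traces inside $I$ and $J$ respectively. Moreover,

$$h(a')+h(b')=\ell(a)-2=h(a)+h(b).$$

Perform this exchange with $c=h$, which preserves $h\cdot x<0$. Count the support cells that have empty trace or are mixed and meet both halves of their group. This count decreases, so at most $n+1$ exchanges bring us to level $t-1$.

At level $0$, each mixed trace lies in one chain. The traces in the same chain are initial segments of $X\cap E_i$, so they are nested.

*Merging.* We go back up. We maintain that each mixed trace lies in one group and that the traces in the same group are nested.

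Consider a group with halves $I,J$. Call a mixed support cell *old* if its trace lies in one of these halves. While both halves have old cells, swap an old cell $a$ with the largest trace in $I$ and an old cell $b$ with the largest trace in $J$.

The cell $a\cap b$ has empty trace. The cell $a\cup b$ is not old. Its trace contains every old trace of the group and is contained in the trace of every union previously formed for this group. The number of old cells decreases. When one half has no old cell left, the traces in the group are therefore nested. Summed over the groups, a level takes at most $n+1$ swaps.

At the top level, all traces on $X$ are nested. Splitting and merging take $O(n\log n)$ steps, since $k\le n$. The initial application of Lemma 4.2 takes $O(n\log^2n)$ steps. □

THEOREM 5.4. *There is an absolute constant $C$ such that, for every $k\ge2$, all $m(1),\dots,m(k)\ge1$ and all real demands $d$, the axial transportation polytope $T(A,d)$ has diameter at most $Cn\log^4n$.*

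PROOF. We bound the distance to $x^*$ in every full instance. It is zero if $n\le1$, so let $n\ge2$.

Put $\theta=D/(12n^2)$. Order $E$ by nonincreasing $u_e$, and break the sequence wherever two consecutive values differ by at least $\theta$. Let $X$ be the resulting run that contains position $\lceil n/2\rceil$. Let $p$ consist of the elements before $X$, and put $q=p\cup X$. Then $|p|\le n/2$ and $|E\setminus q|\le n/2$.

The spread of $X$ is at most $n\theta=D/(12n)$. By Lemma 5.3, we can make the traces on $X$ nested in $O(n\log^2n)$ steps.

Next apply Proposition 4.4 to each of $p,q$ that differs from $\emptyset$ and $E$. Since $D/\theta=12n^2$, this takes $O(n\log^3n)$ steps. Only swaps are used, so the traces on $X$ remain nested, and every support cell ends up comparable with both $p$ and $q$.

By Lemma 5.1, there remain at most two single steps and two paths in full instances on $p$ and $E\setminus q$. In each of these instances we choose $\theta$ afresh from its own total and size. The recursion has $O(\log n)$ levels, with disjoint ground sets at each level. Every vertex is therefore within $O(n\log^4n)$ steps of $x^*$, and the diameter is at most twice this bound. □

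Only the logarithmic factor in Theorem 5.4 can be improved.

PROPOSITION 5.5. *For every $k\ge2$ and all $m(1),\dots,m(k)\ge1$, there are demands for which $T(A,d)$ has diameter at least $n-1$.*

PROOF. Choose positive values $u_e$ that decrease strictly along each chain, with $u_{(1,1)}$ the largest and $u_{(2,1)}$ the second largest. Choose $D>\sum_iu_{(i,1)}$. These conditions are open, so we may take $(D,u)$ generic. Every vertex then has exactly $n+1$ support cells, and a step introduces exactly one new cell.

One vertex is supported on the cells with at most one nonzero coordinate. It gives mass $d_{ij}$ to the cell whose only nonzero coordinate is $a(i)=j$, and the remaining mass to the zero cell. On the other hand, $n-1$ support cells of $x^*$ contain both $(1,1)$ and $(2,1)$. The two vertices are therefore at distance at least $n-1$. □

Our proofs leave open whether the diameter is $O(n)$ uniformly in $k$. They also leave open whether Theorem 5.4 extends to all sublattices with real demands. Lemma 5.3 is the only step of its proof that requires every cell to be permissible.
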